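# Ladder Nulls: Sharp Rates for Training Data Detection with Averaged, Conditionally Independent Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based training data detection compares the score of a text with the average score of $m$ knockoffs. Asymmetry-adjusted KTD (AKTD) adds a penalty for the excess of the positive null tail over the negative one. We determine how small such a penalty can be when $m\ge2$ knockoffs are drawn independently given the text.

Even if each knockoff is exactly exchangeable with its text, the two tails are related only through a power law. Among null laws with $\mathbb P(W<-1)\le\delta$, the largest value of $\mathbb P(W\ge a)$, for $a>1$, is $\delta^{1-\beta_m(a)}$ up to constants depending only on $m$. The exponent $\beta_m$ is an explicit step function that never vanishes.

We then consider $n$ candidates and a pool of $M\le n$ non-members, with all non-members i.i.d. On instances where non-members lie in a noise band and no candidate lies below it, we find the minimax number of strong members needed for detection with false discovery rate (FDR) control. The rate is sharp in $n$, $M$, the margin $a$ and the level $q\le1/3$. The lower bound covers every procedure based on the scores. A new AKTD penalty attains it, with finite-sample FDR control even when exchangeability fails by a known bounded factor.

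## 1 Introduction

An auditor who lists texts as training data of a language model needs to limit the fraction of wrong entries. Knockoff-based training data detection (KTD) approaches this with a statistic $W_j$, the score of text $j$ minus the average score of its $m$ knockoffs [Hu et al., 2025]. The number of statistics below $-t$ serves as an estimate of the number of false discoveries above $t$.

Wang et al. [2026] showed that this estimate can be far too small and traced the error to null-tail asymmetry. Their AKTD procedure adds a penalty estimated from $M$ external non-members. The certified penalty is at least of order $n/\sqrt M$, and it makes no discoveries in their experiments. They also note that averaging may break sign symmetry when $m>1$, but do not quantify the effect.

We ask how much of the penalty would remain necessary with a perfect generator. We model the $m$ knockoffs as independent calls on the same text, each exactly exchangeable with it, and answer in three steps.

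First, we find the largest asymmetry that averaging can create (Theorem 1). The extremal generators are random walks on a path of texts, which we call ladders. For $m=2$ and every integer $d\ge1$, the result reads
$$\sup\big\{\mathbb P(W\ge 2d+1):\ \mathbb P(W<-1)\le\delta\big\}\asymp\delta^{\,1-2^{-d}}.$$
The exponent stays below one however far apart the two thresholds are.

Second, we turn this bound into an AKTD penalty with finite-sample FDR control for i.i.d. non-members (Theorem 2). It works with or without a matched pool. A known bounded departure from exchangeability changes only its constant.

Third, we show that on separated instances (Section 3) no procedure improves on this penalty by more than a constant factor in the worst case (Theorem 3). This includes procedures that see every individual knockoff score.

## 2 Related Work

**Calibration with external nulls.** The Benjamini–Hochberg (BH) procedure on conformal p-values controls the FDR given a matched null pool [Bates et al., 2023, Mary and Roquain, 2022]. Niu et al. [2026] apply it to language model audits. Mary and Roquain [2022] place its power boundary at about $n/(qM)$ detectable signals, and prove a lower bound on the pool size for an unrestricted null law. Our lower bound is also an indistinguishability argument, but both competing null laws must come from exchangeable generators. This restriction can lower the rate by a power of $n$.

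**Robustness of the knockoff threshold.** The knockoff+ guarantee rests on independent fair null signs [Barber and Candès, 2015]. Barber et al. [2020] bound the inflation caused by bounded departures from exchangeability. Fan et al. [2025] prove asymptotic control when the two null tails are asymptotically equal and the tail counts concentrate. Zhang [2026] rules out monotone repairs based on the two tail counts for dependent, marginally symmetric statistics. Our null statistics are independent, and the obstruction lies in their marginal law.

**Multiple knockoffs and tail comparison.** Multi-knockoff filters require joint exchangeability of all copies [Gimenez and Zou, 2019]. Repeated calls from the observed point do not generally provide it, which motivates the construction of Besag and Clifford [1989]. Barber and Ramdas [2026] prove guarantees for Monte Carlo tests without joint exchangeability. We study the magnitude of an average, whereas those tests use a rank. Our inequality is in the spirit of the 123 theorem of Alon and Yuster [1995], which compares $|X-Y|$ at two scales for i.i.d. $X,Y$. That comparison is linear, and ours cannot be.

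## 3 Preliminaries

**Null laws.** Fix $m\ge2$. Let $X$ be a random non-member, and let $\widetilde X^{(1)},\dots,\widetilde X^{(m)}$ be i.i.d. given $X$. For a score $s$, define the gaps and the KTD statistic
$$G_\ell=s(X)-s(\widetilde X^{(\ell)}),\qquad W=\frac1m\sum_{\ell=1}^mG_\ell .$$
A *null law* is the law of the vector of $m+1$ scores, for any text distribution, generator and score.

A null law is *exact* if $(X,\widetilde X^{(1)})\overset d=(\widetilde X^{(1)},X)$. For $\Gamma\ge1$, it is *$\Gamma$-approximate* if
$$\mathbb P(G_1\ge t)\le\Gamma\,\mathbb P(G_1\le-t)\qquad\text{for all }t>0.$$
Exact laws are $\Gamma$-approximate for every $\Gamma\ge1$. Both classes are closed under positive rescaling of the score. They are also closed under mixing with the *trivial law*, in which a text is its own knockoff and $W=0$.

**Instances.** There are $n$ candidates with statistics $W_j$, and a pool of $0\le M\le n$ non-members with statistics $C_i$. Let $\mathcal H_0$ index the non-member candidates. In an *instance*, the score vectors of $\mathcal H_0$ and of the pool are i.i.d. from one null law. The score vectors of members are independent of these and otherwise unrestricted. An instance is exact or $\Gamma$-approximate if its null law is. For a selected set $\widehat S$,
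$$\mathrm{FDP}=\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

**AKTD threshold.** Let $R(t)=\#\{j:W_j\ge t\}$, $N(t)=\#\{j:W_j\le-t\}$ and $\mathcal T=\{|W_j|:W_j\ne0\}$. Given $q\in(0,1)$ and a penalty $B$, Wang et al. [2026] select $\{j:W_j\ge\tau_B\}$, where
$$\tau_B=\min\Big\{t\in\mathcal T:\ \frac{1+N(t)+B(t)}{R(t)\vee1}\le q\Big\},\qquad\min\emptyset=\infty.\tag{1}$$
Ordinary KTD is the case $B=0$.

**Separated instances.** Let $a>1$ and let $k\ge1$ be an integer. An instance is *$(k,a)$-separated* if, for some noise level $u>0$, almost surely:

- every non-member has $|W|\le u$;
- every member has $W_j\ge-u$;
- at least $k$ members are *strong*, meaning $W_j\ge au$.

An auditor who knew $u$ could find all strong members without a false discovery.

## 4 Methodology

We first determine the largest possible null-tail asymmetry. We then convert it into a penalty and prove a matching lower bound. All proofs are in Appendix A.

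### 4.1 The Largest Asymmetry Created by Averaging

For $1\le r\le m-1$, put
$$f_r(a)=\frac{ra-m}{m-r},\qquad \theta_r=\frac r{r+1}.$$
The average of $r$ gaps equal to $-a$ and $m-r$ gaps equal to $f_r(a)$ is exactly $-1$. Note that $f_r(a)>-1$ when $a>1$.

These maps describe how a negative gap can be hidden. Suppose a text of probability $x/n$ always has gap $a$. Exchangeability forces the gap $-a$ to occur equally often. Let it occur rarely, at a more common text of probability $y/n$ whose usual gap is $f_r(a)$. There the average falls below $-1$ only if the rare gap is drawn at least $r+1$ times. This has probability of order $x^{r+1}/(ny^r)$, which is $1/n$ when $x=y^{\theta_r}$. The gap $-f_r(a)$ must then be hidden in turn.

A *ladder from $a>1$* is a sequence $r_1,\dots,r_d\in\{1,\dots,m-1\}$ such that $a_0=a$ and $a_i=f_{r_i}(a_{i-1})$ satisfy
$$a_0,\dots,a_{d-1}>1\ge a_d .$$
For real $1\le h\le n$, define
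$$\beta_m(a)=\max\ \theta_{r_1}\cdots\theta_{r_d},\qquad K(a)=\max\ \big(\min\{h,\,n^{\theta_{r_d}}\}\big)^{\theta_{r_1}\cdots\theta_{r_{d-1}}},$$
where both maxima run over ladders from $a$. Ladders exist because $f_1(b)\le b-2$ for $b>1$. The maxima are attained because $\theta_r\le1-1/m$. If $h\ge n^{1-1/m}$, then $K(a)=n^{\beta_m(a)}$.

Throughout, $A=\Gamma m^22^m$.

**Theorem 1 (Sharp tail comparison).** *Let $a>1$ and $1\le h\le n$. Consider null laws with*
$$\mathbb P(W<-1)\le\frac1n,\qquad\mathbb P(W>1)\le\frac hn.\tag{2}$$

*(i) Every $\Gamma$-approximate law satisfying (2) has $\mathbb P(W\ge a)\le A^mK(a)/n$.*

*(ii) Some exact law on finitely many texts satisfies (2) and has $\mathbb P(W\ge a)\ge3^{-m}K(a)/n$.*

The second constraint in (2) represents what a pool reveals. It is vacuous for $h=n$. Taking $h=n=1/\delta$ gives, over exact laws and uniformly in $a>1$ and $0<\delta\le1$,
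$$\sup\{\mathbb P(W\ge a):\ \mathbb P(W<-1)\le\delta\}\asymp_m\delta^{\,1-\beta_m(a)}.$$

**Proposition 1 (The exponent).** *We have $\beta_m(a)=1-1/m$ for $1<a\le\frac{m+1}{m-1}$, and $\beta_2(a)=2^{-\lceil(a-1)/2\rceil}$ for all $a>1$. For $m\ge3$ and $a>1$,*
$$\beta_m(a)\asymp_m a^{-\kappa_m},\qquad\kappa_m=\min_{1\le r<m/2}\frac{\log(1+1/r)}{\log(m/r-1)}.$$

One might try to repair KTD by inflating the negative count, or by counting at a smaller threshold. Since $\beta_m>0$, no fixed repair of this kind works.

**Corollary 1 (No fixed repair).** *Fix $q\in(0,1)$, $c\in(0,1]$ and $a>1/c$. Replace the numerator in (1) by $\varphi_n(N(ct))$, where $\varphi_n\ge0$ is any function with $\varphi_n(0)=o(n^{\beta_m(a)})$. Then $\mathrm{FDR}\to1$ along a sequence of exact instances.*

### 4.2 The Ladder Penalty

From now on, unless stated otherwise, $K$ is computed with $h=n/(M\vee1)$. Define the observable count
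$$H(u)=\#\{j:W_j<-u\}+\#\{i:C_i>u\}$$
and the penalty
$$B_{\rm lad}(t)=200A^m\,\inf_{a>1}\,\{1+H(t/a)\}\,K(a).$$
*Ladder AKTD* is the rule (1) with $B=B_{\rm lad}$. It takes $\Gamma$ as an input. It does not need the noise level, the margin or the number of non-members.

**Theorem 2 (Validity and power).** *Ladder AKTD has $\mathrm{FDR}\le q$ on every $\Gamma$-approximate instance. On every $(k,a)$-separated instance with $k\ge201A^mK(a)/q$, it selects all strong members almost surely.*

### 4.3 A Lower Bound for All Procedures

**Theorem 3 (Lower bound).** *Consider any procedure, possibly randomized, that takes all candidate and pool score vectors as input and has $\mathrm{FDR}\le q$ on every exact instance. Let $a>1$ and*
$$1\le k\le\min\Big\{\frac n{16},\ \frac{3^{-m}K(a)}{12800\,q}\Big\}.$$
*Then on some exact $(k,a)$-separated instance the procedure selects nothing with probability at least $0.85-q$.*

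Let $k^\star$ be the least $k$ for which some procedure has $\mathrm{FDR}\le q$ on all $\Gamma$-approximate instances and, on each $(k,a)$-separated one, selects all strong members with probability at least $1/2$. Set $k^\star=n+1$ if no $k\le n$ qualifies. For $q\le1/3$, Theorems 2 and 3 give
$$k^\star\asymp_{m,\Gamma}\min\{n,\ K(a)/q\}.\tag{3}$$
In this minimax sense, improving a generator from $\Gamma$-approximate to exact gains at most a constant factor. The same is true of adding a pool of size $M\le n^{1/m}$.

### 4.4 Other Aggregation Rules

It is natural to replace the mean by a median or a trimmed mean. An *aggregation rule* is a Borel map $\Phi:\mathbb R^m\to\mathbb R$ that is permutation invariant, odd and coordinatewise nondecreasing, with $\Phi(x,\dots,x)=x$. Write $G=(G_1,\dots,G_m)$. Let $\Lambda(\Phi)$ be the least $\Lambda$ such that
$$\mathbb P(\Phi(G)\ge t)\le\Lambda\,\mathbb P(\Phi(G)\le-t)$$
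for all exact laws and all $t>0$, with $\Lambda(\Phi)=\infty$ if there is none.

**Proposition 2 (Only the largest gap admits a linear comparison).** *If $\Phi(x)$ is the entry of largest modulus whenever $\max_\ell x_\ell\ne-\min_\ell x_\ell$, then $\Lambda(\Phi)=2^m-1$. Every other aggregation rule has $\Lambda(\Phi)=\infty$. For the mean, the supremum of $\mathbb P(W>0)$ over exact laws is $1-2^{-m}$.*

## 5 Examples

**Comparison with pool-based methods.** Take $k$ members with $W_j=a$ and the trivial null law. The certified penalty of Wang et al. [2026], with null-count bound $n$, exceeds $n/\sqrt M$. It therefore needs $k\ge n/(q\sqrt M)$. Conformal BH needs $k\ge n/(q(M+1))$. Neither requirement improves as $a$ grows, whereas (3) does. Those two methods, however, assume nothing about the generator.

Table 1: Order of the number of strong members needed, for $m=2$ and fixed $q\le1/3$.

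| Procedure | Pool size | $1<a\le3$ | $3<a\le5$ | $5<a\le7$ |
|---|---|---|---|---|
| Certified AKTD (at least) | $n^{2/3}$ | $n^{2/3}$ | $n^{2/3}$ | $n^{2/3}$ |
| Conformal BH | $n^{2/3}$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| Ladder AKTD (optimal) | $n^{2/3}$ | $n^{1/3}$ | $n^{1/6}$ | $n^{1/12}$ |
| Ladder AKTD (optimal) | $0$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/8}$ |

**The cost of averaging.** With one exact knockoff, knockoff+ finds all strong members once $k\ge1/q$, for any $a>1$. Now let $m\ge2$ and $M=0$, and fix $q\le1/3$. By (3) and Proposition 1, $k^\star$ stays bounded as $n\to\infty$ exactly when
$$a\ge2\log_2\log n-O(1)\quad(m=2),\qquad a\gtrsim(\log n)^{1/\kappa_m}\quad(m\ge3).$$
For ten knockoffs, $1/\kappa_{10}=\log4/\log1.5\approx3.42$.

**Reading the empirical diagnosis.** On balanced MIMIR data, Wang et al. [2026] report that KTD has FDP near $0.5$ and power $1$. By Proposition 2, an exact law with $m=10$ can make $99.9\%$ of null statistics positive. Suppose half of the candidates are members with positive statistics. For large $n$, KTD at $q=0.1$ then accepts the smallest threshold with high probability and shows the same pattern. That pattern alone therefore does not establish a failure of pairwise exchangeability. We do not claim that their generator is exchangeable.

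**Limitations and scope.** The constants are large, so Ladder AKTD establishes the rate and is not tuned for benchmark sizes. Its optimality is minimax over separated instances, and the hard instances also contain weak members.

The lower bounds concern knockoffs drawn directly from the candidate text. Suppose instead that all $m+1$ texts are jointly exchangeable, as in Besag and Clifford [1989]. The $m+1$ contrasts between one score and the mean of the others then have the same law and sum to zero. If any is at least $t>0$, then at most $m$ are, and another is at most $-t/m$. Hence $\mathbb P(W\ge t)\le m\,\mathbb P(W\le-t/m)$, and the power law disappears for $a>m$.

## 6 Conclusion

Averaging conditionally independent knockoffs creates null-tail asymmetry even under exact pairwise exchangeability. Ladders determine its worst-case size up to constants. They also determine the minimax number of strong members needed for FDR-controlled detection on separated instances. The AKTD threshold attains this rate once its penalty is chosen accordingly.

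## References

N. Alon and R. Yuster. The 123 theorem and its extensions. *Journal of Combinatorial Theory, Series A*, 72(2), 1995.

R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5), 2015.

R. F. Barber, E. J. Candès, and R. J. Samworth. Robust inference with knockoffs. *The Annals of Statistics*, 48(3), 2020.

R. F. Barber and A. Ramdas. Monte Carlo testing: non-asymptotic guarantees without joint exchangeability. arXiv:2607.23010, 2026.

S. Bates, E. Candès, L. Lei, Y. Romano, and M. Sesia. Testing for outliers with conformal p-values. *The Annals of Statistics*, 51(1), 2023.

J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 76(4), 1989.

Y. Fan, L. Gao, J. Lv, and X. Xu. Asymptotic FDR control with model-X knockoffs: Is moments matching sufficient? arXiv:2502.05969, 2025.

J. R. Gimenez and J. Zou. Improving the stability of the knockoff procedure: Multiple simultaneous knockoffs and entropy maximization. In *AISTATS*, 2019.

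Z. Hu, Y. Wang, Z. Zhang, H. Chen, and D. Tao. A statistical approach for controlled training data detection. In *ICLR*, 2025.

E. Katsevich and C. Sabatti. Multilayer knockoff filter: Controlled variable selection at multiple resolutions. *The Annals of Applied Statistics*, 13(1), 2019.

D. Mary and E. Roquain. Semi-supervised multiple testing. *Electronic Journal of Statistics*, 16(2), 2022.

S. Niu, Y. Ge, and J. Huang. A statistical framework for training data auditing of large language models. arXiv:2611.26264, 2026.

J. Wang, Y. Wang, and Y. Lv. AKTD: FDR control for LLM training data detection under approximate exchangeability. In *NeurIPS*, 2026.

X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084, 2026.

# APPENDIX

## A Proofs

For a null law, write $T(b)=\mathbb P(W\ge b)$. Extend $K$ by setting $K(b)=n$ for $b\le1$. Then $1\le K\le n$, and splitting off the first step of a ladder gives
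$$K(a)=\min\Big\{h,\ \max_{1\le r<m}K(f_r(a))^{\theta_r}\Big\},\qquad a>1.\tag{4}$$

### A.1 Upper Bound on the Positive Tail

**Lemma 1 (One step).** *For a $\Gamma$-approximate law, $a>1$ and $L=\mathbb P(W<-1)$,*
$$T(a)\le A\max\Big\{L,\ \max_{1\le r<m}L^{1-\theta_r}\,T(f_r(a))^{\theta_r}\Big\}.$$

**Proof.** Let $v=\mathbb P(G_1\le-a\mid X)$. If $W\ge a$, then some gap is at least $a$. Hence
$$T(a)\le m\,\mathbb P(G_1\ge a)\le\Gamma m\,\mathbb E v.$$
Let $\rho=\rho(X)$ be the largest $r\in\{1,\dots,m-1\}$ with $\mathbb P(G_1\ge f_r(a)\mid X)\ge1/2$. Set $\rho=0$ if there is none.

On $\{\rho=r\}$ with $r\ge1$, all gaps are at least $f_r(a)$ with conditional probability at least $2^{-m}$. Therefore
$$\mathbb P(\rho=r)\le2^m\,T(f_r(a)).\tag{5}$$

On $\{\rho=r\}$ with $r\le m-2$, we have $\mathbb P(G_1<f_{r+1}(a)\mid X)>1/2$. If the first $r+1$ gaps are at most $-a$ and the others are below $f_{r+1}(a)$, then $W<-1$. For $r=m-1$, use instead that $W\le-a<-1$ when all gaps are at most $-a$. In both cases conditional independence gives
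$$\mathbb E[v^{r+1};\rho=r]\le2^mL.\tag{6}$$

By Hölder's inequality, (5) and (6),
$$\mathbb E[v;\rho=r]\le2^mL^{1-\theta_r}T(f_r(a))^{\theta_r}\qquad(r\ge1).$$
Also $\mathbb E[v;\rho=0]\le2^mL$ by (6). Summing these $m$ bounds proves the lemma. ∎

**Proof of Theorem 1(i).** Let $Q=\sup_{b\in\mathbb R}nT(b)/K(b)$, so that $1\le Q\le n$. The ratio is at most $1$ if $b\le1$. By (2), it is also at most $1$ if $b>1$ and $K(b)=h$.

For any other $b$, (4) gives $K(b)=\max_rK(f_r(b))^{\theta_r}$. Since $nL\le1$, Lemma 1 yields
$$nT(b)\le A\max\Big\{1,\ \max_r\big(Q\,K(f_r(b))\big)^{\theta_r}\Big\}\le A\,Q^{1-1/m}K(b).$$
Thus $Q\le AQ^{1-1/m}$, that is, $Q\le A^m$. ∎

### A.2 The Ladder Construction

Take reals $a_0,\dots,a_d$ and positive weights $w_0,\dots,w_d$ with $2\sum_iw_i\le1$. Set $w_{-1}=w_{d+1}=0$. The associated *path law* is defined as follows.

- The texts are $0,\dots,d+1$, with scores satisfying $s(i)-s(i+1)=a_i$.
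- Text $i$ has probability $\pi_i=w_{i-1}+w_i$.
- A knockoff of $i$ is $i+1$ with probability $w_i/\pi_i$, and $i-1$ otherwise.
- One further text, which is its own knockoff, has the remaining probability $\pi_*=1-2\sum_iw_i$.

The pairs $(i,i+1)$ and $(i+1,i)$ both have probability $w_i$. Every path law is therefore exact.

**Lemma 2 (Ladder nulls).** *Let $a>1$, $1\le h\le n$ and $0<\varepsilon\le3^{-m}$. There is a path law $F$ with the following properties.*

*(a) $F$ has an atom $z_0$ with $W=a$ and mass at least $\varepsilon K(a)/n$.*

*(b) $F(W<-1)\le3^m\varepsilon/n$.*

*(c) $F\ge(1-\eta)F'$ as measures, where $F'$ is an exact law with $|W|\le1$ and $0\le\eta\le3^m\varepsilon h/n$.*

**Proof.** Take a ladder attaining $K(a)$, with levels $a_0,\dots,a_d$. Put $x_d=n$ and $x_{i-1}=\min\{h,x_i^{\theta_{r_i}}\}$. Then
$$x_0=K(a),\qquad x_i\le h\ \ (i<d),\qquad x_{i-1}^{\,r_i+1}\le x_i^{\,r_i}.$$
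Use the weights $w_i=\varepsilon2^{-i}x_i/n$, for which $2\sum_iw_i\le4\varepsilon<1$.

(a) Text $0$ has probability $w_0=\varepsilon K(a)/n$, and all its gaps equal $a$.

(b) Since $-1<a_d\le1$, text $d+1$ has $W=-a_d\ge-1$. So only texts $1\le i\le d$ contribute. At such a text, write $r=r_i$ and let $J$ count the knockoffs equal to $i-1$. Then
$$W=\frac{(m-J)a_i-Ja_{i-1}}m .$$
This is decreasing in $J$, because $a_i+a_{i-1}>0$, and it equals $-1$ at $J=r$. A union bound for $J\ge r+1$, followed by $\pi_i\ge w_i$, gives
$$\mathbb P(X=i,\,W<-1)\le\binom m{r+1}\frac{w_{i-1}^{r+1}}{w_i^{r}}=\binom m{r+1}2^{r+1-i}\,\frac\varepsilon n\,\frac{x_{i-1}^{r+1}}{x_i^r}\le3^m2^{-i}\frac\varepsilon n.$$
Summing over $i\ge1$ proves (b).

(c) Let $y=\pi_d(1-w_{d-1}/\pi_d)^m$ be the probability that $X=d$ and all knockoffs equal $d+1$. Then $y\le w_d$, and Bernoulli's inequality gives $y\ge w_d-(m-1)w_{d-1}$.

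Let $F'$ draw text $d$, text $d+1$ and the further text with probabilities proportional to $y$, $y$ and $\pi_*$. Its generator swaps $d$ with $d+1$ and fixes the further text. This law is exact and has $W\in\{a_d,-a_d,0\}\subset[-1,1]$. Moreover $F\ge(1-\eta)F'$ with $1-\eta=2y+\pi_*$. Finally,
$$\eta=2\sum_{i\le d}w_i-2y\le2\sum_{i<d}w_i+2(m-1)w_{d-1}\le(2m+2)\frac{\varepsilon h}n\le3^m\frac{\varepsilon h}n.\qquad∎$$

**Proof of Theorem 1(ii).** Take $\varepsilon=3^{-m}$ in Lemma 2, and note that (c) implies $F(W>1)\le\eta$. ∎

**Proof of Corollary 1.** Write $\beta=\beta_m(a)$. Choose $\varepsilon_n\to0$ with $\varepsilon_nn^\beta/(1+\varphi_n(0))\to\infty$. Let every candidate be a non-member, with the law of Lemma 2 for $h=n$ and $\varepsilon=\varepsilon_n$.

Since $ca>1$, part (b) gives $N(ca)=0$ with probability at least $1-3^m\varepsilon_n$. By (a), the number of statistics equal to $a$ is binomial with mean at least $\varepsilon_nn^\beta$. It therefore exceeds $(1+\varphi_n(0))/q$ with probability tending to one. On these two events the threshold $t=a$ is accepted, so the selected set is nonempty and $\mathrm{FDP}=1$. ∎

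### A.3 Proof of Proposition 1

Every ladder has product at most $\theta_{m-1}=1-1/m$. The single step $r=m-1$ is a ladder when $a\le(m+1)/(m-1)$. For $m=2$, the only step is $f_1(a)=a-2$, with $\theta_1=1/2$. This proves the first two claims.

Let $m\ge3$, $\kappa=\kappa_m$ and $\sigma_r=\theta_r^{1/\kappa}<1$. Then $\sigma_r\le r/(m-r)$ for every $r$. For $r<m/2$ this follows from the definition of $\kappa$, and for $r\ge m/2$ the right side is at least one.

For the lower bound, let $r$ attain the minimum defining $\kappa$. Then $\sigma_r=r/(m-r)$ and $f_r(b)\le\sigma_rb$. Repeating this step gives a ladder with $1<a_{d-1}\le\sigma_r^{d-1}a$. Hence
$$\beta_m(a)\ge\theta_r\,\sigma_r^{\kappa(d-1)}\ge\tfrac12a^{-\kappa}.$$

For the upper bound, put $c=m/(1-\sigma_{m-1})$. For every $r$ and $b>1$,
$$f_r(b)+c\ge\sigma_rb-m+c\ge\sigma_r(b+c).$$
Along any ladder this gives $1+c\ge(\theta_{r_1}\cdots\theta_{r_d})^{1/\kappa}(a+c)$. Hence $\beta_m(a)\le(1+c)^\kappa a^{-\kappa}$. ∎

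### A.4 Validity and Power of the Ladder Penalty

We compare each tail count with its mean, as in Fan et al. [2025]. We handle the random threshold through an expected supremum, as in Katsevich and Sabatti [2019]. The following lemma is a standard peeling bound.

**Lemma 3 (Uniform count ratios).** *Let $U(t)$, $t>0$, be a finite sum of independent, nonincreasing, $\{0,1\}$-valued processes. Let $\mu(t)=1+\mathbb EU(t)$. Then*
$$\Big\|\sup_t\frac{U(t)}{\mu(t)}\Big\|_2\le4,\qquad\Big\|\sup_t\frac{\mu(t)}{1+U(t)}\Big\|_2\le25.$$

**Proof.** For each $j\ge0$ such that $\{t:2^j\le\mu(t)<2^{j+1}\}$ is nonempty, let $\overline U_j$ and $\underline U_j$ be the supremum and infimum of $U$ on this interval. By monotonicity, both are sums of independent indicators. Their means lie in $[2^j-1,\,2^{j+1}]$.

The first supremum is at most $2+\sup_j2^{-j}|\overline U_j-\mathbb E\overline U_j|$. Since $\operatorname{Var}\overline U_j\le2^{j+1}$, its norm is at most $2+(\sum_{j\ge0}2^{1-j})^{1/2}=4$.

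On the $j$th interval, the second ratio is at most $2^{j+1}$. It is at most $4$ unless $j\ge2$ and $\underline U_j<(2^j-1)/2$. By Chernoff's bound, this event has probability at most $e^{-(2^j-1)/8}$. The norm is therefore at most
$$4+\Big(\sum_{j\ge2}4^{j+1}e^{-(2^j-1)/8}\Big)^{1/2}\le4+\sqrt{441}=25.\qquad∎$$

**Proof of Theorem 2.** Let $n_0=|\mathcal H_0|$ and $V_+(t)=\#\{j\in\mathcal H_0:W_j\ge t\}$. Let $H_0(u)\le H(u)$ be the count $H(u)$ with members omitted, and put
$$\lambda(u)=1+\mathbb EH_0(u)=1+n_0\mathbb P(W<-u)+M\,\mathbb P(W>u).$$

Fix $u>0$ and divide the scores by $u$. Mix the resulting null law, with weight $n_0/(n\lambda(u))\le1$, with the trivial law. The mixture is $\Gamma$-approximate. It gives $\{W<-1\}$ probability at most $1/n$. It gives $\{W>1\}$ probability at most
$$\frac{\mathbb P(W>u)}{\lambda(u)}\le\frac1{M\vee1}=\frac hn.$$
Theorem 1(i) therefore gives $n_0T(au)\le A^m\lambda(u)K(a)$. Hence, for all $t>0$ and $a>1$,
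$$1+\mathbb EV_+(t)\le2A^m\lambda(t/a)K(a).\tag{7}$$

Define
$$Y=\sup_t\frac{V_+(t)}{1+\mathbb EV_+(t)},\qquad Y'=\sup_u\frac{\lambda(u)}{1+H_0(u)}.$$
By (7), $V_+(t)\le2A^mYY'\{1+H(t/a)\}K(a)$ for all $t$ and $a$ simultaneously. Taking the infimum over $a$ gives $V_+(t)\le YY'B_{\rm lad}(t)/100$.

At a finite threshold $\tau$, (1) gives $B_{\rm lad}(\tau)\le q(R(\tau)\vee1)$. Thus $\mathrm{FDP}\le qYY'/100$, which also holds when nothing is selected. Lemma 3 and the Cauchy–Schwarz inequality give $\mathbb E[YY']\le100$. So $\mathrm{FDR}\le q$.

For power, let $u$ be the noise level, and let $t\ge au$ be the smallest statistic of a strong member. Then $t\in\mathcal T$, $N(t)=0$, $H(t/a)=0$ and $R(t)\ge k$. Therefore
$$1+N(t)+B_{\rm lad}(t)\le201A^mK(a)\le qR(t),$$
and $\tau\le t$. ∎

### A.5 Proof of Theorem 3

Take $F,F',z_0,\eta$ from Lemma 2 with $\varepsilon=3^{-m}/40$. Put $p=\varepsilon K(a)/n$ and $\gamma=8k/n\le1/2$. We compare two experiments with random membership labels.

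*Experiment I.* Independently, each candidate is a member with score vector $z_0$ with probability $\gamma$. Otherwise it is a non-member with law $F$. The pool has law $F$. The candidates are thus i.i.d. from $\overline F=\gamma\delta_{z_0}+(1-\gamma)F$.

Given the labels, this is an exact instance, so $\mathbb E_{\rm I}[\mathrm{FDP}]\le q$. Given the data and the procedure's randomness, each candidate is a non-member with probability at least
$$\frac{(1-\gamma)p}{\gamma+(1-\gamma)p}\ge\frac1{1+2\gamma/p}.$$
Any nonempty selection has conditional expected FDP at least this large. Hence
$$\mathbb P_{\rm I}(\widehat S\ne\emptyset)\le q\Big(1+\frac{2\gamma}p\Big)=q+\frac{16qk}{\varepsilon K(a)}\le q+0.05.\tag{8}$$

*Experiment II.* Let $\overline F'$ be $\overline F$ conditioned on $W\ge-1$. Both $\delta_{z_0}$ and $F'$ are supported on that event, so
$$\overline F'\ge\gamma\delta_{z_0}+(1-\gamma)(1-\eta)F'.$$
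Independently, each candidate is a non-member with law $F'$ with probability $(1-\gamma)(1-\eta)$. Otherwise it is a member, with law proportional to $\overline F'-(1-\gamma)(1-\eta)F'$. The pool has law $F'$. The candidates are thus i.i.d. from $\overline F'$.

Here non-members have $|W|\le1$ and members have $W\ge-1$. Each candidate is a member with $W=a$ with probability at least $8k/n$. By Chernoff's bound, the probability of fewer than $k$ such members is at most $e^{-49k/16}<0.05$.

*Comparison.* By Lemma 2(b,c) and $Mh\le n$, the total variation distance between the data in the two experiments is at most
$$n\overline F(W<-1)+M\eta\le2\cdot3^m\varepsilon=0.05.$$
Combining this with (8), in Experiment II there are at least $k$ strong members and $\widehat S=\emptyset$ with probability at least $0.85-q$.

Now condition on the labels and the members' score vectors. Each outcome with at least $k$ strong members defines an exact $(k,a)$-separated instance, with null law $F'$ and noise level $1$. On at least one of these, $\mathbb P(\widehat S=\emptyset)\ge0.85-q$. ∎

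### A.6 Proof of Proposition 2

*Necessity.* Suppose $\Lambda(\Phi)<\infty$, and fix $0\le b<t$. Take the path law with $(a_0,a_1)=(t,b)$ and $(w_0,w_1)=(\varepsilon,\frac12-\varepsilon)$. Text $0$ gives $\mathbb P(\Phi(G)\ge t)\ge\varepsilon$.

If $\Phi(-t,b,\dots,b)>-t$, then $\Phi(G)\le-t$ requires $X=1$ and at least two knockoffs equal to $0$. This has probability $O(\varepsilon^2)$, a contradiction as $\varepsilon\to0$. So $\Phi(-t,b,\dots,b)\le-t$.

Now let $\max_\ell x_\ell<t:=-\min_\ell x_\ell$, which forces $t>0$. Put $b=0\vee\max_\ell x_\ell$. By monotonicity and permutation invariance,
$$-t\le\Phi(x)\le\Phi(-t,b,\dots,b)\le-t.$$
The case $\max_\ell x_\ell>-\min_\ell x_\ell$ follows by oddness.

*Sufficiency.* For $x,y\ge0$ with $x+y\le1$,
$$1-(1-x)^m\le(2^m-1)\big[(1-x)^m-(1-x-y)^m\big]+m(x-y).\tag{9}$$
The right side is concave in $y$, so it suffices to check $y=0$ and $y=1-x$. These cases read $(1-x)^m\ge1-mx$ and $(2-2x)^m\ge1+m(1-2x)$. Both are Bernoulli's inequality.

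Apply (9) with $x=\mathbb P(G_1\ge t\mid X)$ and $y=\mathbb P(G_1\le-t\mid X)$, which have equal means under an exact law. The left side bounds $\mathbb P(\Phi(G)\ge t\mid X)$ from above. The bracket is the conditional probability that some gap is at most $-t$ and none is at least $t$. On that event $\Phi(G)\le-t$. Taking expectations gives $\Lambda(\Phi)\le2^m-1$.

The same argument with $x=\mathbb P(G_1>0\mid X)$ and $y=\mathbb P(G_1<0\mid X)$ gives $\mathbb P(W>0)\le(2^m-1)\mathbb P(W<0)$. Hence $\mathbb P(W>0)\le1-2^{-m}$.

*Sharpness.* Take the path law with $a_i=m^i$ and $w_i=1/(2d+2)$. Texts $1,\dots,d$ have total probability $d/(d+1)$. At such a text $i$, each gap is $m^i$ or $-m^{i-1}$ with equal probability. Unless all gaps are negative, the mean is positive and the entry of largest modulus is at least $1$.

Thus $\mathbb P(W>0)$ and $\mathbb P(\Phi(G)\ge1)$ both tend to $1-2^{-m}$ as $d\to\infty$, while $\mathbb P(\Phi(G)\le-1)\to2^{-m}$. ∎
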